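# The Parsimony of Derivative Principal Components: A Sharp Smoothness Threshold for Stationary Processes

Claude

*Autonomous unpublished manuscript*

Short title: Parsimony of Derivative Principal Components

**ABSTRACT**

We ask how many components are saved when the derivative of a random curve is represented by derivative principal component analysis (DPCA) instead of by differentiating its functional principal component (FPCA) expansion. We give exact asymptotic answers for every derivative order $\nu$ and for stationary processes with regular, subexponentially decaying spectral densities. Differentiated FPCA is asymptotically optimal if and only if the covariance eigenvalues satisfy $\log(1/\lambda_K)=o(K^{1/(2\nu)})$, so the transition occurs among processes that are infinitely smooth but not analytic. The number of components saved is not monotone in smoothness. It tends to an explicit constant for Matérn processes and peaks at the transition, where for first derivatives its largest possible size is about $0.296\sqrt K$. The gain is due almost entirely to the scores: expanding the derivative in the ordinary, undifferentiated eigenfunctions requires asymptotically fewer than $\nu/2$ components more than DPCA.

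Keywords: Boundary layer, Derivatives, Functional principal component analysis, Karhunen–Loève expansion, Wiener–Hopf factorization.

## 1. Introduction

There are two established ways to represent derivatives of random trajectories by principal components. Liu and Müller (2009) differentiate the Karhunen–Loève expansion of the trajectories. Dai, Müller and Tao (2018) expand the derivative process in its own eigenbasis, which leads to DPCA; see also Zhu et al. (2026). The case for DPCA rests on an inequality: with $K$ components, it explains at least as much variance of the derivative as differentiated FPCA. This inequality does not say whether the gain is negligible or large, or what it depends on.

Errors of principal component expansions in stronger norms were studied by Singler (2014), who gave exact error formulas, and by Steinwart (2019), who obtained rates under polynomial eigenvalue decay. Rademacher (2026) constructed expansions that are optimal in Sobolev norms and compared them with the usual expansion for integrated Brownian motion. In approximation theory, Legendre projections are known to be suboptimal for derivatives (Canuto and Quarteroni (1982)), whereas Fourier projections of periodic functions are optimal. These results do not determine the relative efficiency of the two methods.

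The comparison requires fine spectral information. For subexponential spectral densities $f$, Widom (1964) showed that $\lambda_k=f(\pi k+o(k))$. Two-term eigenvalue asymptotics and eigenfunction boundary layers are available for fractional processes, whose eigenvalues decay polynomially (Chigansky and Kleptsyna (2018); Chigansky, Kleptsyna and Marushkevych (2018); Nazarov (2019)). We need the frequency shift between a process and its derivative up to $o(1)$, and the boundary derivatives of eigenfunctions, also when $f$ decays faster than every power.

Our main contribution is the exact asymptotic gain of DPCA, including a smoothness threshold that to our knowledge has not been observed before. We also show that ordinary eigenfunctions, when given the right scores, lose only a bounded number of components on both sides of the threshold. The proofs use the classical reduction of an eigenproblem to a factorization problem, as in Ukai (1971) and the papers just cited. Dividing out the real zeros of the symbol and reading off a phase from a Hilbert transform is a device found in Deift, Its and Krasovsky (2012) and Kaleta, Kwaśnicki and Małecki (2016). The additional work here is to make this reduction uniform when the logarithmic slope of $f$ is unbounded, and to extract derivative norms from it.

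Section 2 defines the representations and gives a nonasymptotic comparison. The asymptotic results are in Section 3 and examples in Section 4. Assumptions and proofs are collected in the Appendix.

## 2. Comparing Representations of Derivatives

### 2.1 Preliminaries

Fix an integer $\nu\ge1$. Let $X$ be a process on $[0,1]$, with its mean subtracted, whose covariance is stationary:
$$G(t,t')=r(t-t'),\qquad r(t)=\frac1{2\pi}\int f(\omega)e^{-i\omega t}\,d\omega,\qquad 0<\int(1+\omega^{2\nu})f<\infty .$$
Gaussianity is not needed. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $G$ are positive, and the eigenfunctions $\phi_k$ form an orthonormal basis of $L^2[0,1]$. Write $\lambda_{k,\nu}$ and $\phi_{k,\nu}$ for the eigenvalues and eigenfunctions of the mean square derivative $X^{(\nu)}$, which has spectral density $\omega^{2\nu}f$.

We compare three approximations of $X^{(\nu)}$:
$$\sum_{k\le K}\langle X^{(\nu)},\phi_{k,\nu}\rangle\phi_{k,\nu},\qquad \sum_{k\le K}\langle X,\phi_k\rangle\phi_k^{(\nu)},\qquad \sum_{k\le K}\langle X^{(\nu)},\phi_k\rangle\phi_k .$$
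The first is DPCA. The second is differentiated FPCA, which converges in mean square (Kadota (1967)). The third, which we call the hybrid representation, projects the derivative on the ordinary eigenfunctions. Put
$$d_k=\lambda_{k,\nu},\qquad w_k=\lambda_k\|\phi_k^{(\nu)}\|^2,\qquad u_k=\operatorname{var}\langle X^{(\nu)},\phi_k\rangle .$$
The three mean integrated squared errors are
$$R^D_K=\sum_{k>K}d_k,\qquad R^F_K=\sum_{k>K}w_k,\qquad R^H_K=\sum_{k>K}u_k .$$
Extend them to noninteger indices by linear interpolation. The number of components that DPCA saves over FPCA is
$$\Delta^F_K=\min\{x\ge0:\ R^F_{K+x}\le R^D_K\},$$
and $\Delta_K^H$ is defined in the same way.

### 2.2 A Nonasymptotic Comparison

The inequality of Dai, Müller and Tao (2018) is $R^D_K\le R^F_K$. Under stationarity it can be refined.

**Proposition 1.** *For $\nu=1$ and every $K$, $R^D_K\le R^H_K\le R^F_K$. With $A_{jk}=\lambda_k\langle\phi_j,\phi_k'\rangle$,*
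$$R^F_K-R^H_K=\sum_{j\le K<k}A_{jk}^2\,(\lambda_k^{-1}-\lambda_j^{-1}).$$

Differentiating before projecting is thus never worse than projecting before differentiating.

## 3. Asymptotic Results

The gain is governed by the logarithmic slope of the spectral density,
$$\beta(\omega)=-\omega f'(\omega)/f(\omega),\qquad \beta_K=\beta(\pi K).$$
Conditions (A1) and (A2) in Appendix A.1 require that $f$ is smooth and positive, that $\beta(\omega)$ tends to a limit $p\in(2\nu+1,\infty]$, and that $\beta$ is regularly varying with index $\gamma\in[0,1)$. Matérn densities have $p<\infty$ and $\gamma=0$. The densities $\exp\{-a(1+\omega^2)^{\gamma/2}\}$, with $a>0$ and $0<\gamma<1$, have $p=\infty$. Limits are taken as $K\to\infty$, and $\sim$ means that the ratio tends to one.

Our first result concerns infinitely smooth processes. Let
$$c_{\nu,\gamma}=\frac{2}{\pi^{2\nu}(1+\gamma)^{2\nu-1}(2\nu-1)\{(\nu-1)!\}^2}.$$

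**Theorem 1.** *If (A1) and (A2) hold with $p=\infty$, then*
$$\frac{R^F_K}{R^D_K}-1\sim c_{\nu,\gamma}\frac{\beta_K^{2\nu}}K,\qquad \Delta^F_K\sim\frac K{\beta_K}\log\Big(1+c_{\nu,\gamma}\frac{\beta_K^{2\nu}}K\Big).$$

The loss arises at the endpoints. The proof shows that $\phi_k(1)^2\sim\beta_k$, and that each differentiation at an endpoint produces a factor of order $k\beta_k$. This adds a term of order $\beta_k(k\beta_k)^{2\nu-1}$ to $\|\phi_k^{(\nu)}\|^2$, which competes with the contribution $(\pi k)^{2\nu}$ of a pure oscillation.

The hybrid representation avoids this loss. Define
$$J=\frac\pi p\sum_{j=1}^\nu\cot\frac{(2j-1)\pi}p\quad(p<\infty),\qquad J=\sum_{j=1}^\nu\frac1{2j-1}\quad(p=\infty).$$

**Theorem 2.** *Under (A1) and (A2), $R^H_K/R^D_K\to1$, and*
$$\Delta^H_K\to\Delta^H:=\frac\nu2-\frac{2J}{\pi^2(1-2\nu/p)}<\frac\nu2 .$$

For example, for first and second derivatives and all large $K$, the first $K+1$ ordinary eigenfunctions give a smaller error than the first $K$ derivative eigenfunctions. In contrast, differentiated FPCA is already the best linear predictor of $X^{(\nu)}$ from the first $K$ ordinary scores, so no change of basis functions can repair it. The advantage of DPCA therefore lies in its scores.

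For $p<\infty$, define coefficients $a_n$ and a constant $S$ by
$$\sum_{n\ge0}a_nz^n=\frac1{\sqrt{1+z^2}}\exp\Big\{\sum_{j=1}^\nu\frac{(-1)^{j-1}z^{2j-1}}{2j-1}\cot\frac{(2j-1)\pi}p\Big\},\qquad S=\sum_{i=0}^{\nu-1}(-1)^ia_{\nu-1-i}a_{\nu+i}.$$

**Theorem 3.** *If (A1) and (A2) hold with $p<\infty$, then*
$$\Delta^F_K\to\Delta^F:=\Delta^H+\frac{2pS}{\pi(p-2\nu)},\qquad K\Big(\frac{R^F_K}{R^D_K}-1\Big)\to(p-2\nu-1)\Delta^F .$$
*For $\nu=1$,*
$$\Delta^F=\frac12+\frac{2(p-1)}{\pi(p-2)}\cot\frac\pi p .$$

Together these results identify the threshold and the largest possible saving.

**Corollary 1.** *Under (A1) and (A2),*
$$R^F_K/R^D_K\to1\quad\text{if and only if}\quad\log(1/\lambda_K)=o\big(K^{1/(2\nu)}\big).$$
*Moreover,*
$$\limsup_{K\to\infty}\frac{\Delta^F_K}{K^{1-1/(2\nu)}}\le c_{\nu,1/(2\nu)}^{1/(2\nu)}\ \max_{x>0}\frac{\log(1+x^{2\nu})}x .$$
*The left side is zero unless $\gamma=1/(2\nu)$. Equality holds for $f=\exp\{-a(1+\omega^2)^{1/(4\nu)}\}$ with a suitable $a$.*

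## 4. Examples

Table 1 evaluates the results for first derivatives. A Matérn process of smoothness $\alpha$ has $p=2\alpha+1$, and its limits do not depend on the correlation length. The last three rows refer to $f=\exp\{-a(1+\omega^2)^{\gamma/2}\}$, for which $\beta_K\sim a\gamma(\pi K)^\gamma$.

**Table 1.** Asymptotic comparison for $\nu=1$, where $\asymp$ denotes equality of orders.

| Spectral density | $R^F_K/R^D_K$ | $\Delta^F_K$ | $\lim\Delta^H_K$ |
|---|---|---|---|
| Matérn 3/2 | $\to1$ | $\to\frac12+\frac3\pi\approx1.45$ | $\frac12-\frac1\pi\approx0.18$ |
| Matérn 5/2 | $\to1$ | $\to\frac12+\frac{5\sqrt3}{2\pi}\approx1.88$ | $\frac12-\frac{\sqrt3}{2\pi}\approx0.22$ |
| $0<\gamma<1/2$ | $\to1$ | $\asymp K^\gamma$ | $\frac12-\frac2{\pi^2}\approx0.30$ |
| $\gamma=1/2$ | $\to1+\frac{a^2}{3\pi}$ | $\sim\frac{2\sqrt K}{a\sqrt\pi}\log(1+\frac{a^2}{3\pi})$ | $\frac12-\frac2{\pi^2}$ |
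| $1/2<\gamma<1$ | $\asymp K^{2\gamma-1}$ | $\asymp K^{1-\gamma}\log K$ | $\frac12-\frac2{\pi^2}$ |

The largest saving, about $0.296\sqrt K$, occurs at $\gamma=1/2$ and $a\approx6.08$. Beyond the threshold the error ratio diverges, yet fewer components are saved, because each extra component removes a larger share of the remaining error.

These are population results and do not account for estimation error. The asymptotic theorems do not cover nonstationary covariances, or analytic ones such as the squared exponential.

## Appendix

### A.1 Assumptions and Auxiliary Results

**(A1)** The density $f=e^{-Q}$ is even, positive and infinitely differentiable. For each $j\ge1$, $Q^{(j)}(\omega)=O(\beta(\omega)\omega^{-j})$ as $\omega\to\infty$.

**(A2)** As $\omega\to\infty$, $\beta(\omega)\to p\in(2\nu+1,\infty]$, and $\beta(x\omega)/\beta(\omega)\to x^\gamma$ for all $x>0$, where $0\le\gamma<1$.

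The second limit in (A2) is locally uniform in $x$. Karamata's theorem gives $\int_0^\Omega\omega^{j-1}\beta(\omega)d\omega\sim\Omega^j\beta(\Omega)/(j+\gamma)$ for $j\ge0$ with $j+\gamma>0$ (Bingham, Goldie and Teugels (1987)). Fix $\delta>0$ with $\gamma<1-2\delta$, so that $\beta(\omega)=O(\omega^{1-2\delta})$.

We write $\hat\phi(\omega)=\int\phi(t)e^{i\omega t}dt$, extending functions by zero. The Hilbert transform is $\mathcal H\ell(\omega)=\pi^{-1}\,\mathrm{PV}\!\int\ell(x)(\omega-x)^{-1}dx$. The Hardy spaces of the upper half-plane are $H^2$ and $H^\infty$; the former consists of the Fourier transforms of $L^2(0,\infty)$.

To connect $X$ with $X^{(\nu)}$, choose a smooth, even, positive function $\langle\omega\rangle\ge|\omega|$ that equals $|\omega|$ for $|\omega|\ge1$. For $0\le s\le\nu$, let $T_s$ be the covariance operator on $L^2[0,1]$ with spectral density $f_s=\langle\omega\rangle^{2s}f$. For large $\Omega$, set
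$$\lambda=f_s(\Omega),\qquad b=\beta(\Omega)-2s,\qquad q=\log(f_s/\lambda),\qquad m=1-e^q .$$
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $s$ or on large $\Omega$. Since $\beta-2s>1$ eventually, $q(\Omega e^y)$ has the sign of $-y$, and
$$|q(\Omega e^y)|\ge\min(|y|,1),\qquad y\in\mathbb R. \tag{1}$$
For $|y|\le1$,
$$q(\Omega e^y)=-yM,\qquad M=\int_0^1\beta(\Omega e^{ty})\,dt-2s\asymp b, \tag{2}$$
and all derivatives of $M$ in $y$ and $\log\Omega$ are $O(b)$ by (A1).

The only real zeros of $m$ are the simple zeros $\pm\Omega$. Define
$$\ell=\log\Big(m\,\frac{\omega^2+\Omega^2}{\omega^2-\Omega^2}\Big),\qquad h=e^{(\ell+i\mathcal H\ell)/2},\qquad \theta=\mathcal H\ell+2\arctan\frac\omega\Omega,\qquad\psi=\omega+\theta .$$
For fixed $\Omega$, the function $\ell$ is smooth and even, and lies in $L^2$ with all its derivatives. Hence $h^{\pm1}\in H^\infty$ and $h^{\pm1}-1\in H^2$, and $\theta$ is odd. By construction,
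$$-m=\frac{(\Omega^2-\omega^2)\,h\bar h}{(\Omega-i\omega)(\Omega+i\omega)},\qquad e^{i\theta}=\frac{(\Omega+i\omega)h}{(\Omega-i\omega)\bar h}. \tag{3}$$

**Lemma 1.** *There are constants $C_n$, independent of $s$ and $\Omega$, such that*
$$|\theta^{(n)}(\omega)|\le C_n\langle\omega\rangle^{-n\delta},\qquad n\ge1. \tag{4}$$
*As $\Omega\to\infty$, the function $\Psi_s(\Omega)=\psi(\Omega)$ satisfies $d\Psi_s/d\Omega\to1$ uniformly in $s$, and $\Psi_\nu(\Omega)-\Psi_0(\Omega)\to-\nu\pi/2$.*

*Proof.* Let $g(q)=\log\{(e^q-1)/q\}$. Its derivatives are cumulants of distributions on $[0,1]$, so each is bounded. For $|y|\le1$,
$$\ell(\Omega e^y)=g(-yM)+\log M+\log(y\coth y). \tag{5}$$
Thus $\ell^{(n)}=O((b/\Omega)^n)$ for $\Omega/e\le|\omega|\le e\Omega$. Elsewhere $|q|\ge1$ and $q^{(n)}=O(\langle\omega\rangle^{1-2\delta-n})$, while the $n$th derivative of the logarithm of the rational factor is $O(\langle\omega\rangle^{-n})$. The chain rule gives $\ell^{(n)}=O(\langle\omega\rangle^{-2n\delta})$ on $\mathbb R$ for $n\ge1$.

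Split the kernel of $\mathcal H\ell^{(n)}(\omega)$ with a smooth even cutoff, equal to one for $|x-\omega|\le R$ and zero for $|x-\omega|\ge2R$, where $R=(1+|\omega|)/4$. By the bounds on $\ell^{(n)}$ and $\ell^{(n+1)}$, the near part is $O(\langle\omega\rangle^{-2n\delta}\log(2+|\omega|))$. After $n-1$ integrations by parts, the far part is bounded by a multiple of
$$\int_{|x-\omega|\ge R}|x-\omega|^{-n}\langle x\rangle^{-2\delta}dx\lesssim\langle\omega\rangle^{1-n-2\delta}.$$
The arctangent contributes $O(\langle\omega\rangle^{-n})$, which proves (4).

A change of variables gives
$$\Psi_s(\Omega)=\Omega+\frac\pi2+\frac1\pi\int_0^\infty\frac{L(y)}{\sinh y}\,dy,\qquad L(y)=\ell(\Omega e^{-y})-\ell(\Omega e^y).$$
Let $\partial$ denote $\Omega\partial_\Omega$ or $\partial_s$, at fixed $y$. By (5), $\partial\ell(\Omega e^y)=(\partial M)\{M^{-1}-yg'(-yM)\}$ for $|y|\le1$, and $(\partial M)/M$ has a bounded $y$-derivative. Hence $\Omega\partial_\Omega L=O(by)$ and $\partial_sL=O(y)$ for $y\le1$. For $y\ge1$, the formula $\partial\ell=\partial q/(1-e^{-q})$ and (1) give $\Omega\partial_\Omega L=O((\Omega e^y)^{1-2\delta})$ and $\partial_sL=O(y)$. It follows that $d\Psi_s/d\Omega=1+O(\Omega^{-2\delta})$.

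For fixed $y>0$ we have $q(\Omega e^{\pm y})\to\mp(p-2s)y$, and eventually $\partial_sq(\Omega e^{\pm y})=\pm2y$. Since $(1-e^{-x})^{-1}+(1-e^x)^{-1}=1$, also for $x=\infty$, we obtain $\partial_sL\to-2y$. By dominated convergence, $\partial_s\Psi_s$ converges boundedly to $-(2/\pi)\int_0^\infty y/\sinh y\,dy=-\pi/2$. ∎

Let $\kappa(t)=(2\pi)^{-1}\int e^{i\theta(\omega)+i\omega t}d\omega$, a real tempered distribution. For $a>0$, let $\Gamma_a$ be the operator on $L^2(0,\infty)$ with kernel $\kappa(a+t+t')$.

**Lemma 2.** *For $\epsilon=\pm1$, the equation*
$$(\epsilon+\Gamma_1)v=-\kappa(1+\cdot) \tag{6}$$
*has a unique solution in $L^2(0,\infty)$. It is real, depends continuously on $\Omega$ in $L^1$, and satisfies $v^{(j)}(t)=O((1+t)^{-n})$ for all $j,n\ge0$.*

*Proof.* The set $\Theta$ of smooth, real, odd functions satisfying (4) is compact under locally uniform convergence of all derivatives. On $\Theta$, the $n$th derivative of $\omega^je^{i\theta}$ is $O(\langle\omega\rangle^{j-n\delta})$, which is integrable for large $n$. Therefore $\kappa$ is smooth away from zero, and $\kappa^{(j)}(t)=O(t^{-n})$ on $[1/2,\infty)$ for all $j$ and $n$. The operators $\Gamma_{1/2}$ and $\Gamma_1$ are thus Hilbert–Schmidt. By dominated convergence, they and $\kappa(1+\cdot)$ depend continuously on $\theta\in\Theta$.

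The value $\Gamma_av(t)$ is the inverse Fourier transform of $e^{ia\omega+i\theta}\hat v$ at $-t$, so $\|\Gamma_a\|\le1$. Suppose that $\|\Gamma_1v\|=\|v\|$ for some $v\ne0$. Then the inverse transform of $e^{i\omega+i\theta}\hat v$ is supported in $(-\infty,0]$. Consequently $\Gamma_{1/2}$ is isometric on the span of the translates $v(\cdot-a)$, $0\le a\le1/2$. This span has infinite dimension, contradicting the compactness of $\Gamma_{1/2}$. Hence $\|\Gamma_1\|<1$ for each $\theta$, and $\sup_\Theta\|\Gamma_1\|<1$.

Equation (6) therefore has a unique solution, with $\|v\|=O(1)$. The pointwise bounds follow from $v=-\epsilon\{\kappa(1+\cdot)+\Gamma_1v\}$. Finally, $\ell$ and $\mathcal H\ell$ depend continuously on $\Omega$ in $L^2$. By compactness $\theta$ does so in $\Theta$, which gives the continuity of $v$. ∎

In particular, $|\hat v|+|\hat v'|=O(\langle\omega\rangle^{-1})$. Put
$$N=e^{i\psi}(1+\hat v)+\epsilon\,\overline{(1+\hat v)} .$$
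Equation (6) says exactly that the inverse transform of $N$ vanishes on $(-\infty,0)$. Since $T_s$ commutes with reflection, its eigenfunctions can be chosen real and with a parity $\epsilon$, meaning $\phi(1-t)=\epsilon\phi(t)$.

**Lemma 3.** *The number $\lambda$ is an eigenvalue of $T_s$ with an eigenfunction $\phi$ of parity $\epsilon$ if and only if $N(\Omega)=0$. In that case, let $\Phi$ be the extension of $\phi$ to $\mathbb R$ given by $\hat\Phi=f_s\hat\phi/\lambda$, and let $U(\omega)=\int_0^\infty\Phi(1+t)e^{i\omega t}dt$. Then*
$$\hat\phi=\phi(1)\frac{(\Omega-i\omega)N}{(\Omega^2-\omega^2)h},\qquad U=\phi(1)\frac{h(1+\hat v)}{\Omega-i\omega}. \tag{7}$$
*If $\|\phi\|=1$, then $\phi(1)^2\sim b$ and $|\hat\phi(\Omega)|^2\to1/2$ as $\Omega\to\infty$, uniformly in $s$.*

*Proof.* Splitting $\Phi$ at $0$ and $1$ gives
$$-m\hat\phi=e^{i\omega}U+\epsilon\bar U. \tag{8}$$
Since $\omega f_s$ is bounded, $\Phi,\Phi'\in L^2$, and so $(\Omega-i\omega)U-\phi(1)\in H^2$. Hence $V=(\Omega-i\omega)U/h$ equals $\phi(1)+\hat v_0$ for a real $v_0\in L^2(0,\infty)$. By (3), equation (8) becomes
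$$\frac{\Omega^2-\omega^2}{\Omega-i\omega}\,h\hat\phi=e^{i\psi}V+\epsilon\bar V .$$
The left side lies in $(\Omega-i\omega)H^2$, so its inverse transform vanishes on $(-\infty,0)$. By Lemma 2, $v_0=\phi(1)v$. This proves (7), and shows that $\phi(1)\ne0$ and $N(\Omega)=0$.

Conversely, let $N(\Omega)=0$, so that also $N(-\Omega)=0$. Define $F$ and $U$ by the right sides of (7) with $\phi(1)$ replaced by one. The function $N$ belongs to $H^\infty$, and $F$ is square integrable and is the quotient of an $H^\infty$ function by a bounded outer function. Smirnov's theorem gives $F\in H^2$. Moreover (8) holds for $F$, which implies $e^{i\omega}\bar F=\epsilon F$. Thus $F$ is the transform of a function of parity $\epsilon$ supported in $[0,1]$. It is nonzero because $U\neq0$, and (8) restricted to $[0,1]$ is the eigenequation.

By (3) and (7),
$$|\hat\phi|^2=\phi(1)^2\frac{|N|^2}{(\omega^2-\Omega^2)m}. \tag{9}$$
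Write $\omega=\Omega+x\ge0$. By (4) and $N(\Omega)=0$, we have $|N|\lesssim\min(1,|x|)$, and $N(\Omega+x)-\epsilon(1-e^{ix})\to0$ locally uniformly together with its derivative. By (1) and (2), $1/|m|\lesssim1+\Omega/(b|x|)$. Therefore $b|N|^2/\{(\omega^2-\Omega^2)m\}$ converges locally uniformly to $(1-\cos x)/x^2$, and is bounded by a multiple of
$$\min(1,x^{-2})+\frac b{(1+|x|)(2\Omega+x)} .$$
The last term has integral $O(b\log\Omega/\Omega)=o(1)$. Since $\int_0^\infty|\hat\phi|^2=\pi=\int(1-\cos x)x^{-2}dx$, we get $\phi(1)^2\sim b$. Taking $x=0$ gives the last claim. ∎

For large $k$, write the $k$th eigenvalue of $T_s$ as $f_s(\Omega_k(s))$, with $\Omega_k(s)>0$. The next proof fixes the enumeration by continuity and then removes a weak perturbation. Both steps have counterparts for polynomially decaying eigenvalues in Nazarov (2019), the first going back to Chigansky and Kleptsyna (2018).

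**Lemma 4.** *As $k\to\infty$,*
$$\Omega_{k+1}(s)-\Omega_k(s)\to\pi,\qquad\Omega_k(\nu)-\Omega_k(0)\to\frac{\nu\pi}2,\qquad d_k=f_\nu(\Omega_k(\nu))\{1+o(1/k)\}.$$

*Proof.* The condition $N(\Omega)=0$ reads
$$\Psi_s(\Omega)+2\arg\{1+\hat v(\Omega)\}=\pi n,\qquad(-1)^n=-\epsilon,$$
for an integer $n$. The argument term is continuous and $O(1/\Omega)$, so there is a solution for each large $n$.

Two unit eigenfunctions belonging to the same $n$ have the same parity, and their frequencies differ by $o(1)$. Because $|\hat\phi(\Omega)|^2\to1/2$, both are within $o(1)$ in $L^2$ of $\pm\sqrt2\cos\{\Omega(t-\frac12)\}$, or of the corresponding sine. They cannot be orthogonal. Each large $n$ thus yields exactly one eigenvalue, which is simple, and
$$\Psi_s(\Omega_k(s))=\pi\{k+k_0(s)\}+o(1)$$
for an integer $k_0(s)$.

Fix a large $n_0$ and define $\tau(s)$ by $\Psi_s(\tau(s))=\pi(n_0+\frac12)$. The level $f_s(\tau(s))$ is continuous in $s$ and is never an eigenvalue of the norm-continuous family $T_s$. The number of eigenvalues above it is constant, so $k_0(s)$ is constant. The first two claims now follow from Lemma 1.

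For the third, let $\Lambda=\operatorname{diag}(\rho_j)$ contain the eigenvalues of $T_\nu$, with eigenfunctions $\chi_j$. The functions $\hat\chi_j/\sqrt{\rho_j}$ are orthonormal in $L^2(f_\nu\,d\omega/2\pi)$. Let $B$ be the matrix, in this system, of multiplication by $1-\omega^{2\nu}/\langle\omega\rangle^{2\nu}$. In the basis $(\chi_j)$, the covariance operator of $X^{(\nu)}$ is $\Lambda^{1/2}(I-B)\Lambda^{1/2}$.

The multiplier lies in $[0,1)$ almost everywhere and vanishes outside $[-1,1]$. Hence $B\ge0$ and $d_k\le\rho_k$. By (9), $B_{jj}\lesssim j^{-1-2\delta}$, so $B$ is compact. It follows that $\|B\|<1$ and $(I-B)^{-1}\le I+CB$ for some $C$. The min–max principle, applied to the first $k$ coordinates, gives
$$\frac1{d_k}\le\max_{x\in\mathbb R^k,\,|x|=1}\Big\{\sum_{j\le k}\frac{x_j^2}{\rho_j}+C\Big(\sum_{j\le k}|x_j|\sqrt{B_{jj}/\rho_j}\Big)^2\Big\}.$$
By the Cauchy–Schwarz inequality, the right side is at most $(1+\eta)/\rho_k$ whenever
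$$C\sum_{j\le k}\frac{B_{jj}}{(1+\eta)\rho_j/\rho_k-1}\le1 .$$
Take $\eta=k^{-1-\delta}$. The term $j=k$ is $O(k^{-\delta})$. For $k/2\le j<k$ we have $\rho_j/\rho_k-1\gtrsim(k-j)/k$, so these terms sum to $O(k^{-2\delta}\log k)$. For $j<k/2$ the denominators are bounded below and diverge for each fixed $j$, so this part tends to zero by dominated convergence. Hence $d_k\ge\rho_k/(1+\eta)$ for large $k$. ∎

**Lemma 5.** *Let $s=0$ and $\Omega=\Omega_k(0)$. As $k\to\infty$,*
$$\frac{u_k}{\lambda_k}=\Omega^{2\nu}-\frac{2b}\pi\,\Omega^{2\nu-1}\{J+o(1)\}, \tag{10}$$
$$\frac{w_k-u_k}{\lambda_k\Omega^{2\nu-1}}=\begin{cases}2pS+o(1),&p<\infty,\\ \pi c_{\nu,\gamma}b^{2\nu}\{1+o(1)\},&p=\infty.\end{cases} \tag{11}$$

*Proof.* Write $\phi=\phi_k$. We have $u_k=\pi^{-1}\int_0^\infty\omega^{2\nu}f|\hat\phi|^2$ and $\lambda_k=\pi^{-1}\int_0^\infty f|\hat\phi|^2$. By (9),
$$\frac{u_k}{\lambda_k}-\Omega^{2\nu}=\frac{\phi(1)^2}\pi\int_0^\infty Z|N|^2d\omega,\qquad Z=\frac{\omega^{2\nu}-\Omega^{2\nu}}{(\omega^2-\Omega^2)(e^{-q}-1)} .$$
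By (4) and the bound on $\hat v$,
$$|N|^2=2+2\epsilon(\sin\psi)'+O(\langle\omega\rangle^{-\delta}). \tag{12}$$

Fix $0<\eta<1/2$ and $2\nu+1<p'<p$. We have $e^{-q(\Omega z)}\to z^p$ for $z>0$, and $e^{-q(\Omega z)}\ge z^{p'}$ for $z>1$. Together with (1), this shows that
$$\Omega^{2-2\nu}Z(\Omega z)\to\frac{1+z^2+\dots+z^{2\nu-2}}{z^p-1}\quad\text{in }L^1(\{z>0:|z-1|>\eta\}).$$
By (12), the bounded functions $|N(\Omega z)|^2$ converge weak-* to $2$. This determines the contribution of $|\omega-\Omega|>\eta\Omega$.

For $|x|\le\eta\Omega$, we have $-q(\Omega+x)=(bx/\Omega)\{1+O(|x|/\Omega)\}$. Since $(e^y-1)^{-1}-y^{-1}$ is bounded on $\mathbb R$,
$$Z(\Omega+x)=\frac{\nu\Omega^{2\nu-1}}{bx}+O(\Omega^{2\nu-2}).$$
The remainder contributes $O(\eta\Omega^{2\nu-1})$. The first term contributes $o(\Omega^{2\nu-1})$, because
$$\int_{|x|\le\eta\Omega}|N(\Omega+x)|^2\,\frac{dx}x\to0 .$$
Indeed, on $|x|\le R$ the integrand converges uniformly to an odd function. On $R<|x|\le\eta\Omega$, symmetry and integration by parts in (12) give the bound $O(R^{-1}+\Omega^{-\delta}\log\Omega)$, and $R$ is arbitrary.

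Letting $\eta\to0$, we obtain
$$\Omega^{1-2\nu}\int_0^\infty Z|N|^2\to2\,\mathrm{PV}\!\int_0^\infty\frac{1+z^2+\dots+z^{2\nu-2}}{z^p-1}\,dz=-2J .$$
For finite $p$ this uses $\mathrm{PV}\!\int_0^\infty z^{j-1}(1-z^p)^{-1}dz=(\pi/p)\cot(j\pi/p)$, $0<j<p$. Since $\phi(1)^2\sim b$, (10) follows.

For (11), note that $\Phi$ has bounded continuous derivatives up to order $2\nu$. Parseval's identity gives $(-1)^\nu\langle\phi,\phi^{(2\nu)}\rangle=u_k/\lambda_k$. Integration by parts and parity then yield
$$\frac{w_k-u_k}{\lambda_k}=2\sum_{i=0}^{\nu-1}(-1)^i\phi^{(\nu-1-i)}(1)\,\phi^{(\nu+i)}(1). \tag{13}$$

To find these boundary derivatives, evaluate $U$ in (7) at $iy$, $y>0$. In Poisson's formula for $\log h(iy)$, the rational factor in $\ell$ contributes $\log\{(y+\Omega)/\sqrt{y^2+\Omega^2}\}$. Hence
$$\frac{yU(iy)}{\phi(1)}=\frac{1+\hat v(iy)}{\sqrt{1+\Omega^2/y^2}}\exp\Big\{\frac1\pi\int_0^\infty\frac{y\log|m(\omega)|}{y^2+\omega^2}\,d\omega\Big\}.$$
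Put $\sigma_j=\pi^{-1}\int_0^\infty\omega^{2j-2}\log|m|\,d\omega$, which converges absolutely for $1\le j\le\nu$. For fixed $\Omega$, expand both sides in $z=1/y$ as $y\to\infty$. Comparing coefficients gives, modulo $z^{2\nu}$,
$$\sum_{n<2\nu}\frac{\phi^{(n)}(1)}{\phi(1)}z^n\equiv\frac{1+\sum_{n\ge0}v^{(n)}(0)z^{n+1}}{\sqrt{1+\Omega^2z^2}}\exp\Big\{\sum_{j=1}^\nu(-1)^{j-1}\sigma_jz^{2j-1}\Big\}. \tag{14}$$
Here $v^{(n)}(0)=O(1)$ by Lemma 2.

Write $\log|m|=\max(q,0)+\log(1-e^{-|q|})$. After the substitution $\omega=\Omega z$, dominated convergence applies to the second term, by (1) and the bound $e^{-q(\Omega z)}\ge z^{p'}$. For the first term, integration by parts and Karamata's theorem give
$$\int_0^\Omega\omega^{2j-2}q\,d\omega=\frac1{2j-1}\int_0^\Omega\omega^{2j-2}\beta(\omega)\,d\omega\sim\frac{b\,\Omega^{2j-1}}{(2j-1)(2j-1+\gamma)} .$$

If $p<\infty$, then $\gamma=0$, and
$$\frac{\sigma_j}{\Omega^{2j-1}}\to\frac1\pi\int_0^\infty z^{2j-2}\log|1-z^{-p}|\,dz=\frac1{2j-1}\cot\frac{(2j-1)\pi}p ,$$
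where the integral reduces by parts to the principal value above. By (14), $\phi^{(n)}(1)/\{\phi(1)\Omega^n\}\to a_n$ for $n<2\nu$. Substituting in (13), with $\phi(1)^2\to p$, gives the first case of (11).

If $p=\infty$, then $\sigma_1\sim b\Omega/\{\pi(1+\gamma)\}$. Thus $\Omega=o(\sigma_1)$, and $\sigma_j=O(b\Omega^{2j-1})=o(\sigma_1^{2j-1})$ for $j\ge2$. By (14), $\phi^{(n)}(1)\sim\phi(1)\sigma_1^n/n!$ for $n<2\nu$. The second case of (11) follows from (13) and the identity
$$\sum_{i=0}^{\nu-1}\frac{(-1)^i}{(\nu-1-i)!\,(\nu+i)!}=\frac1{(2\nu-1)!}\binom{2\nu-2}{\nu-1}=\frac1{(2\nu-1)\{(\nu-1)!\}^2}.\qquad∎$$

### A.2 Proofs of the Main Results

*Proof of Proposition 1.* The first inequality is the optimality of the Karhunen–Loève basis of $X'$. Differentiating the eigenequation gives
$$A_{jk}=\iint r'(t-t')\phi_j(t)\phi_k(t')\,dt\,dt' .$$
Since $r'$ is odd, $A_{jk}=-A_{kj}$. For prolate spheroidal functions this relation appears in Xiao, Rokhlin and Yarvin (2001).

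Parseval's identity gives $w_k=\sum_jA_{jk}^2/\lambda_k$. The differentiated expansion of $X$ gives $u_k=\sum_j\lambda_j\langle\phi_j',\phi_k\rangle^2=\sum_jA_{jk}^2/\lambda_j$. Both are summable over $k$. In $\sum_{k>K}(w_k-u_k)$, the terms with $j>K$ cancel by symmetry, leaving the stated nonnegative sum. ∎

*Proof of Theorem 1.* The following consequences of Lemma 4 hold for every $p$. We have $\Omega_k(s)\sim\pi k$, so $b\sim\beta_k$ in Lemma 5. Since $(\log f_\nu)'=-(\beta-2\nu)/\omega$ for $\omega\ge1$, and $\beta_k/k\to0$,
$$d_k-d_{k+1}\sim d_k\frac{\beta_k-2\nu}k,\qquad \lambda_k\Omega_k(0)^{2\nu}=d_k\Big[1+\Big\{\frac\nu2+o(1)\Big\}\frac{\beta_k-2\nu}k\Big]. \tag{15}$$

Now let $p=\infty$. Then $\beta_k=o(\beta_k^{2\nu})$, so (10), (11) and (15) give
$$w_k-d_k\sim c_{\nu,\gamma}\,d_k\beta_k^{2\nu}/k .$$
By (A1), $\beta_{k+1}/\beta_k=1+O(1/k)$. For fixed $i$ and $j$, the sequence $e_k=d_k\beta_k^{j-1}k^{1-i}$ therefore satisfies $e_k-e_{k+1}\sim d_k\beta_k^jk^{-i}$, and it tends to zero. Telescoping with $(i,j)=(0,0)$ and $(1,2\nu)$ yields
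$$R^D_K\sim Kd_K/\beta_K,\qquad R^F_K-R^D_K\sim c_{\nu,\gamma}\,d_K\beta_K^{2\nu-1}.$$
This proves the first claim.

These relations also give $w_K/R^F_K\sim\beta_K/K\to0$. Hence the slope of $x\mapsto\log R^F_{K+x}$ is $-\{1+o(1)\}\beta_K/K$, uniformly on any range $0\le x\le o(K)$. Because $\beta_K\to\infty$, the quantity $(K/\beta_K)\log(R^F_K/R^D_K)$ is $o(K)$. It is therefore asymptotic to $\Delta^F_K$, which proves the second claim. ∎

*Proof of Theorem 2.* By (10) and (15),
$$u_k=d_k+\{\Delta^H+o(1)\}(d_k-d_{k+1}).$$
Summing gives $R^H_K-R^D_K=\{\Delta^H+o(1)\}d_{K+1}$. For every fixed $j$, both $u_{K+j}$ and $d_{K+j}$ are asymptotic to $d_{K+1}$. Hence $\Delta^H_K\to\Delta^H$. Also $d_{K+1}=o(R^D_K)$, so $R^H_K/R^D_K\to1$.

It remains to check that $J>0$ for finite $p$. Pair the indices $j$ and $\nu+1-j$. The two angles sum to $2\nu\pi/p<\pi$, so their cotangents have a positive sum. ∎

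*Proof of Theorem 3.* By (10), (11) and (15), $w_k=d_k+\{\Delta^F+o(1)\}(d_k-d_{k+1})$. As in the preceding proof, $R^F_K-R^D_K=\{\Delta^F+o(1)\}d_{K+1}$ and $\Delta^F_K\to\Delta^F$. Moreover,
$$kd_k-(k+1)d_{k+1}\sim(p-2\nu-1)d_k,$$
so $R^D_K\sim Kd_K/(p-2\nu-1)$, which gives the limit for the ratio. For $\nu=1$, substitute $S=\cot(\pi/p)$ and $J=(\pi/p)\cot(\pi/p)$. ∎

*Proof of Corollary 1.* By Theorems 1 and 3, $R^F_K/R^D_K\to1$ if and only if $\beta_K=o(K^{1/(2\nu)})$. We have $\log(1/\lambda_K)=Q(\Omega_K(0))$ and $Q'(\omega)=\beta(\omega)/\omega$. If $\gamma>0$, Karamata's theorem gives $\log(1/\lambda_K)\sim\beta_K/\gamma$. If $\gamma=0$, both $\beta_K$ and $\log(1/\lambda_K)$ are of smaller order than every positive power of $K$. This proves the equivalence.

For $p<\infty$, $\Delta_K^F$ is bounded. For $p=\infty$, put $x_K=\beta_K(c_{\nu,\gamma}/K)^{1/(2\nu)}$. Theorem 1 gives
$$\frac{\Delta^F_K}{K^{1-1/(2\nu)}}\sim c_{\nu,\gamma}^{1/(2\nu)}\,\frac{\log(1+x_K^{2\nu})}{x_K}.$$
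If $\gamma\ne1/(2\nu)$, then $x_K$ tends to zero or infinity and the right side tends to zero. If $\gamma=1/(2\nu)$, the stated bound is immediate. For the density in the corollary, $x_K$ converges to a positive multiple of $a$, which can be chosen to be the maximizer. ∎
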